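# Queue-based CSMA with Collisions and Capture: Triply Exponential Backlog at Low Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah and Shin [13] adapted the queue-based carrier sense multiple access (CSMA) algorithm of [11, 12] to slotted time with collisions. Their analysis covers a class of Markov chains on independent sets. It shows that on $n$ nodes the stationary schedule is within $O(n2^n)$ of maximum weight. This note asks whether so large an error can affect the queues, given that the weights are set by the queues and not by an adversary.

It can, even at low load. We use the $\log\log$ weight function and allow *capture* on five edges: in a collision across such an edge, one designated end gets through. The schedule chain stays in the class of [13]. For every load $\rho<1$ with $\rho n\ge C\log n$, we construct a network and arrival rates whose steady-state backlog exceeds $\exp\exp(2^{c\rho n})$ with high probability. Here $c$ and $C$ are absolute constants.

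We also prove throughput optimality, with or without capture, and matching upper bounds. At any fixed load, the worst-case mean steady-state backlog of this algorithm is $\exp\exp(2^{\Theta(n)})$ when capture is allowed and $\exp\exp(\Theta(n^2))$ when it is not.

## 1. Setup

There are $n$ queues, placed at the nodes of an interference graph $G=(V,E)$. Let $\mathcal I(G)$ be the family of independent sets of $G$. We identify a set with its indicator vector. For $x\in\mathcal I(G)$, let $\Gamma(x)$ be the set of neighbors of $x$, and let $F(x)=V\setminus(x\cup\Gamma(x))$ be the set of *free* nodes.

Let $\sigma(\tau)\in\mathcal I(G)$ be the set of nodes that transmit successfully in slot $\tau$. The queues obey
$$Q_v(\tau+1)=\big(Q_v(\tau)-\sigma_v(\tau)\big)^++A_v(\tau),$$
where the $A_v(\tau)$ are independent Bernoulli variables with means $\lambda_v$. We write $Q_{\max}=\max_vQ_v$.

### 1.1. Scheduling constraints

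Some edges of $G$ may be declared *capture edges*, and each of these is given one direction. An attempt by $u$ succeeds if and only if every neighbor $v$ that attempts in the same slot is joined to it by a capture edge $u\to v$. The successful nodes therefore form an independent set.

When a slot ends, each node learns whether it succeeded and whether a neighbor succeeded. With no capture edges, this is the model of [13].

### 1.2. Capacity region

The capacity region $\Lambda$ is the convex hull of $\mathcal I(G)$, with or without capture. We say that $\lambda$ has *load at most* $\rho$ if $\lambda\in\rho\Lambda$.

## 2. The algorithm & its backlog

We study the algorithm of [13] with $f(x)=\log\log(x+e)$, one of the choices proposed there. The weights are
$$W_v(\tau)=\exp\Big(\max\Big\{f(Q_v(\tau)),\sqrt{f(Q_{\max}(\tau))}\Big\}\Big).$$
In slot $\tau$ the nodes act independently, whether or not their queues are empty.

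1. A node of $\sigma(\tau-1)$ stops with probability $1/(2W_v(\tau))$, and otherwise continues.
2. A node of $\Gamma(\sigma(\tau-1))$ is silent.
3. Every other node attempts with probability $1/2$.

(In [13] a node takes no action with probability $1/2$. We read this as keeping its state, as Section 3.2 of [13] requires.)

The pair $(Q(\tau),\sigma(\tau-1))$ is a Markov chain. At load below one it can reach $(0,\emptyset)$ from every state, and that state has a self-loop. We consider it on the states reachable from $(0,\emptyset)$, where it is irreducible and aperiodic. Our main result is the following.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$ and $\rho\in(0,1)$ satisfy $\rho n\ge C\log n$. Then there are a graph with at most $n$ nodes and five capture edges, and positive arrival rates $\lambda\in\rho\Lambda$, such that in steady state*
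$$\Pr\Big(Q_{\max}\ge\exp\exp\big(2^{c\rho n}\big)\Big)\ge1-e^{-n}.$$

The next theorem shows that the steady state exists. It also shows that, at fixed load, Theorem 1 is sharp up to the constant in the top exponent, and that it needs capture.

**Theorem 2.** *Let $\lambda\in(1-\varepsilon)\Lambda$ with $\varepsilon\in(0,1)$. For every graph and every set of capture edges, the network chain is positive recurrent. Its steady-state mean $\bar Q=\mathbb E[Q_{\max}]$ satisfies the following.*

*(a) In all cases, $f(\bar Q)=O(n2^n/\varepsilon+n^2/\varepsilon^2)$.*

*(b) Without capture, $f(\bar Q)=O(n^2/\varepsilon^2)$.*

*(c) On the $n$-node star without capture, with all rates $\rho/2$ for a fixed $\rho\in(0,1)$, we have $f(\bar Q)\ge(1-o(1))n^2$ as $n\to\infty$.*

Part (a) is the backlog bound that follows from the $O(n2^n)$ estimate of [13]. By Theorem 1, no analysis that covers the whole class of chains in [13] can lower it to $2^{o(n)}$, at any fixed positive load. The backlog is still triply exponential in a power of $n$ at load $n^{-0.99}$.

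A few words about scope. The graph in Theorem 1 is dense, and the arrival rates are finely tuned. The theorem concerns the steady state and does not say how soon it is reached. We do not treat other weight functions, or the algorithm of Shah, Shin and Tetali [14], in which nodes also defer to failed attempts.

The closest lower bounds we know of are those of Bouman, Borst and van Leeuwaarden [3] for CSMA without collisions. They concern heavy traffic, and for logarithmic holding times they give a backlog exponential in $1/(1-\rho)$. Shah, Tse and Tsitsiklis [15] rule out polynomial backlog for efficient schedulers under a complexity assumption. Ghaderi, Borst and Whiting [5] show instability for more aggressive weights. Theorem 1 is unconditional, holds at low load, and concerns a throughput optimal algorithm.

Several ideas are borrowed. Exponentially long sequences of independent sets, and a pair of tokens advancing along the complement of a path, are known from reconfiguration problems [4]. Driving a reversible counter by a bias is the principle of Bennett's Brownian computers [2]. Owen and Horowitz [10] show, for chemical kinetics, that loss of reversibility permits an exponentially large response. The Lyapunov function in Theorem 2 is that of [11, 12, 14], and our exponential drift estimate follows Hajek [6].

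## 3. Properties of algorithm

In this section the weights are frozen. We build a graph whose nodes are partitioned into small independent sets, called columns. It also has much larger independent sets, and these make the load low. Each large set is attached to a counter, driven by one capture edge, which evicts its nodes one at a time. As a result the chain almost always stays within a column. Section 4 shows that the queues produce the weights under which this happens.

### 3.1. A Markov chain & its stationary distribution

Fix weights $W_v\ge1$ and put $w(x)=\prod_{v\in x}W_v$. The schedule can move from $x$ to $y$ if and only if $x\cup y\in\mathcal I(G)$. In that case
$$P(x,y)=\beta_x(y\setminus x)\prod_{v\in x\setminus y}\frac1{2W_v}\prod_{v\in x\cap y}\Big(1-\frac1{2W_v}\Big),\tag{1}$$
where $\beta_x(S)$ is the probability that $S$ is the set of free nodes that succeed. Since $\beta_x(y\setminus x)\ge2^{-|F(x)|}$,
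$$2^{-n}\le w(x\setminus y)\,P(x,y)\le1.\tag{2}$$
This is the property that defines the class of chains in [13]. Let $\pi$ be the stationary distribution of $P$, and let $P^0$ be the chain on the same graph without capture.

**Lemma 3.** *The chain $P^0$ is reversible with respect to $\mu(x)=w(x)2^{-|\Gamma(x)|}$. Moreover,*
$$\mathbb E_\pi[\log w]\ge\max_x\log w(x)-D,$$
*where $D=2n$ without capture and $D=O(n2^n)$ in general.*

The general bound is Lemma 1 of [13]. Product forms for related protocols with collisions appear in [7, 9].

*Proof.* Let $\varphi(S)$ be the probability that a uniformly random subset of $S$ induces no isolated node. Without capture,
$$\beta_x(y\setminus x)=2^{-|y\setminus x|}\,2^{-|\Gamma(x\cup y)\setminus\Gamma(x)|}\,\varphi(F(x\cup y)).$$
Hence
$$\mu(x)P^0(x,y)=2^{-|x\triangle y|-|\Gamma(x\cup y)|}\,\varphi(F(x\cup y))\prod_{v\in x\cap y}\big(W_v-\tfrac12\big),$$
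which is symmetric in $x$ and $y$.

The entropy of $\pi$ is at most $n\log2$, so $\mathbb E_\pi[\log\pi]\ge\max_x\log\pi(x)-n\log2$. Without capture $\pi\propto\mu$, and this gives $D=2n$.

In general, $\pi(x)$ is proportional to the sum, over spanning trees directed towards $x$, of the products of their transition probabilities [1]. By (2), passing from $P^0$ to $P$ changes each product by a factor of at most $2^{n2^n}$. So $\log\pi-\log w$ is constant up to $O(n2^n)$, and the general bound follows. ∎

We shall use three standard facts [8] about a finite irreducible chain that is reversible with respect to a measure $m$. The *conductance* of an edge $xy$ is $m(x)$ times the transition probability from $x$ to $y$. Let $R$ denote effective resistance, $T$ a hitting time and $T^+$ a return time.

* **(N1)** We have $m(x)\Pr_x(T_{\mathcal A}<T_x^+)=1/R(x,\mathcal A)$ for $x\notin\mathcal A$. This is at most the total conductance of the edges entering $\mathcal A$. Also, $R(x,\mathcal A)$ is at most the sum of the reciprocal conductances along any path from $x$ to $\mathcal A$.
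* **(N2)** From any start, the mean number of visits to $y$ before $T_z$ is at most $m(y)R(y,z)$.
* **(N3)** The mean number of visits to $y$ in an excursion from $x$ is $m(y)/m(x)$.

### 3.2. An interference graph

Take integers $L\ge7$ and $k\ge3$, and put $s=8k$, $N=sL$ and $M=4L$.

**The gadget.** The graph $U$ has $k+1$ *dials*. For $0\le j\le k$, dial $j$ is a clique on the nodes $(j,z)$, $z\in\mathbb Z_7$. The graph also has a *track*, which consists of

* nodes $a_i,b_i$ for $1\le i\le N$;
* *data nodes* $e_i$ for $1\le i\le N$;
* *guards* $g_i$ for $i\in\{M,2M,\dots,N\}$.

The remaining edges are as follows. Dial values are read modulo 7.

1. $(0,z)\sim(1,z')$ unless $z-z'\in\{0,1\}$.
2. For $1\le j<k$, $(j,z)\sim(j+1,z')$ unless $z-2z'\in\{0,1,2\}$.
3. $b_i\sim(k,z)$ unless $z\in\{i,i+1\}$.
4. If $0<|i-j|\le2M$, each of $a_i,b_i$ is adjacent to each of $a_j,b_j$, except that no pair $\{b_i,a_{i+1}\}$ is an edge.
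5. $e_i$ is adjacent to $a_j,b_j$ for all $j>i$, and $g_i$ is adjacent to $a_j,b_j$ for all $j<i$.

There is one capture edge, $(0,0)\to(0,6)$.

An independent set of $U$ contains at most $k+1$ dial nodes, $2k$ guards, $k$ nodes $a_i$ and $k$ nodes $b_i$. So it has at most $5k+1<s$ nodes that are not data nodes.

We partition $U$ into independent *classes*. Split the data nodes into $L$ classes of size $s$. Classify the dial nodes by $(j\bmod2,\,z)$. Classify the $a_i$, and separately the $b_i$, by $i\bmod(2M+1)$. Put the guards in one class. This gives $L+14+2(2M+1)+1=17(L+1)$ classes, each of size at most $s$.

**The network.** Let $\ell=34(L+1)$. The node set of $G$ is a disjoint union of *columns* $V_1,\dots,V_\ell$. Each column consists of five *blocks* of $s$ nodes, so
$$n=5s\ell=1360(L+1)k.$$

Assign the classes of $U$ bijectively to the even-numbered columns. Place five disjoint copies of $U$ in $V$, putting each class of the $b$th copy inside block $b$ of its column. The $L$ columns assigned to data classes consist entirely of data nodes. We call them *data columns*.

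For $c<\ell$, the $c$th *bridge* consists of blocks 4 and 5 of $V_c$ and blocks 1 and 2 of $V_{c+1}$. The bridges are disjoint, and each meets exactly one even column.

Two nodes of $G$ are adjacent unless they lie in a common column, lie in a common bridge, or are non-adjacent nodes of the same copy of $U$. Each copy is then an induced subgraph. The capture edges of $G$ are those of the five copies.

**Lemma 4.** *(i) Every independent set of $G$ lies in a column, a bridge or a copy of $U$.*

*(ii) An independent set that meets $k$ dials of a copy lies in that copy.*

*(iii) Suppose $x$ lies in a column or a bridge and $|x|>s$. Then every independent superset of $x$ lies in a column or a bridge, and $P(x,\cdot)=P^0(x,\cdot)$.*

*Proof.* Let $x$ be independent and meet two columns. Suppose that $u\in x$ lies in an odd column, and take $v\in x$ in another column. Odd columns contain no gadget nodes, so $u$ and $v$ share a bridge. For the same reason, every node of $x$ outside the column of $u$ shares a bridge with $u$, and every node of $x$ inside it shares a bridge with $v$. So $x$ lies in one bridge.

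If instead $x$ meets only even columns, any two of its nodes in different columns share a copy. So $x$ lies in one copy. This proves (i). A set as in (ii) meets two even columns, so (ii) follows.

A column or bridge contains at most $s$ nodes of any copy, so (i) gives the first claim of (iii). The ends $u,v$ of a capture edge lie in different even columns. Hence a column or bridge containing $u$ is disjoint from any column or bridge containing $v$. Thus $u$ and $v$ cannot both be free at $x$, and capture has no effect there. ∎

### 3.3. The chain on this graph

For the proof of Theorem 1, assume $k\ge C_0\log n$, where the absolute constant $C_0$ is chosen last. Put
$$H=2^{k-7},\qquad W=e^H.$$
Then $n$ is large, and $H$ exceeds any prescribed power of $n$.

We write $A\lesssim A'$ if $A\le\exp(n^{O(1)})A'$, with an absolute implied constant. We write $A\approx A'$ if also $A'\lesssim A$. Such factors are negligible against any fixed positive power of $W$. The notation absorbs sums over all $2^n$ sets of nodes. It also absorbs chains of polynomially many inequalities with a common implied constant.

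For each column define
$$Z_c=\prod_{v\in V_c}(1+W_v),\qquad\theta_c=\frac{Z_c}{\sum_{c'}Z_{c'}}.$$

**Lemma 5.** *Suppose $|\log W_v-H|\le n^4$ for all $v$. Then for every $c$ and every $v\in V_c$,*
$$\Big|\mathbb E_\pi[\sigma_v]-\theta_c\frac{W_v}{1+W_v}\Big|\le W^{-10}.$$

*Proof.* Stationarity and (2), applied to the moves $x\to x\cap y\to y$, give
$$\pi(y)\gtrsim W^{-|x\setminus y|}\pi(x)\qquad\text{for all }x,y\in\mathcal I(G).\tag{3}$$
If $y\ne x$ is a maximal independent set, then $1-P(y,y)\lesssim1/W$. Also $\pi(y)(1-P(y,y))\ge\pi(x\cap y)P(x\cap y,y)$. Therefore
$$\pi(y)\gtrsim W^{1-|x\setminus y|}\pi(x)\qquad\text{for maximal }y\ne x.\tag{4}$$

Capture enters through the following proposition, which we prove afterwards. Without capture, the $sL$ data nodes of a copy would form a set of probability $\approx W^{sL}\pi(\emptyset)$.

**Proposition 6.** *Under the hypothesis of Lemma 5, every independent set $x$ in a copy of $U$ satisfies $\pi(x)\lesssim W^{2s}\pi(\emptyset)$.*

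Let $\mathcal K$ consist of the subsets of columns or bridges that have more than $s$ nodes. Let $\mathcal K'$ consist of those with at least $2s$ nodes. Put $\psi=\pi/\mu$. By Lemma 4(iii) and the reversibility of $P^0$, every $x\in\mathcal K$ satisfies
$$\psi(x)\ge\frac1{\mu(x)}\sum_{y\in\mathcal K}\pi(y)P^0(y,x)=\sum_{y\in\mathcal K}P^0(x,y)\psi(y).$$
By optional stopping, for $x,y\in\mathcal K'$,
$$\psi(x)\ge\psi(y)\,{\Pr}^0_x(T_y<T_{\mathcal K^c}),\tag{5}$$
where $\Pr^0$ refers to $P^0$.

We have $\mu(x)\approx W^{|x|}$. A bridge shares $2s$ nodes with each of its two columns, so $\mathcal K'$ is connected by single insertions and deletions. Each such edge has conductance $\gtrsim W^{2s}$. By Lemma 4(iii), an edge leaving $\mathcal K$ ends at a set of at most $s$ nodes. These edges therefore have total conductance $\lesssim W^s$. By (N1), for distinct $x,y\in\mathcal K'$,
$${\Pr}^0_x(T_{\mathcal K^c}<T_y)\le\frac{\Pr^0_x(T_{\mathcal K^c}<T_x^+)}{\Pr^0_x(T_y<T_x^+)}\lesssim W^{-s}.$$
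With (5), this shows that $\psi$ is constant on $\mathcal K'$ up to a relative error $\lesssim W^{-s}$.

A whole column has probability at most one. Hence $\pi(x)\lesssim W^{|x|-5s}$ on $\mathcal K'$. Taking $|x|=2s$ in (3) gives $\pi(\emptyset)\lesssim W^{-3s}$. Each of the following sets therefore has probability $\lesssim W^{-s}$:

* a set in a copy of $U$, by Proposition 6;
* a set with fewer than $2s$ nodes, by (3);
* a set of $\mathcal K'$ with at most $4s$ nodes.

By Lemma 4(i), what remains is the family $\mathcal G$ of subsets of columns with more than $4s$ nodes. A bridge has only $4s$ nodes, so by Lemma 4(iii) such a subset of $V_c$ has $\Gamma(x)=V\setminus V_c$. Thus $\mu\propto w$ on $\mathcal G$.

Let $\nu$ choose column $c$ with probability $\theta_c$ and then keep each $v\in V_c$ independently with probability $W_v/(1+W_v)$. Then $\nu\propto w$ on $\mathcal G$ as well, and $\nu(\mathcal G^c)\lesssim W^{-s}$. So the total variation distance between $\pi$ and $\nu$ is $\lesssim W^{-s}$, which proves the lemma. ∎

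*Proof of Proposition 6.* Fix a copy of $U$. By Lemma 4(ii), nodes outside the copy are never free while $k$ of its dials are occupied. We may therefore ignore them when listing free nodes below.

**Step 1: the track.** Define the independent sets
$$S_i=\{a_i,b_i\}\cup\{e_j:j\ge i\}\cup\{g_j:j\le i\},\qquad1\le i\le N.$$
Every track node outside $S_i$ has at least two neighbors in $S_i\cup\{(k,i+1)\}$:

| Node | Two neighbors |
|---|---|
| $e_j$ with $j<i$, or $g_j$ with $j>i$ | $a_i,\ b_i$ |
| $a_{i+1}$ | $a_i,\ e_i$ |
| $b_{i-1}$ | $b_i,\ (k,i+1)$ |
| other $a_j,b_j$ with $0<\lvert j-i\rvert\le2M$ | $a_i,\ b_i$ |
| $a_j,b_j$ with $j>i+2M$ | $e_i,\ e_{i+1}$ |
| $a_j,b_j$ with $j<i-2M$ | two guards with indices in $(j,i]$ |

For $i<N$, let $S_i'=(S_i\setminus\{a_i,e_i\})\cup\{a_{i+1}\}$. This set is independent, and every track node outside it has a neighbor in it. Indeed, $a_i$ and $e_i$ are adjacent to $a_{i+1}$, and the table covers the others.

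**Step 2: the dials.** An independent choice of one node $(j,z_j)$ from each dial is described by $z_k$ and the digits
$$d_0=z_0-z_1\in\{0,1\},\qquad d_j=z_j-2z_{j+1}\in\{0,1,2\}\quad(1\le j<k).$$
Its *value* is $X=d_0+\sum_{j=1}^{k-1}2^{j-1}d_j$. Note that $z_0\equiv X+2^{k-1}z_k\pmod7$.

A *full state of stage $i$* is $S_i$ together with such a choice with $z_k=i+1$. It is a maximal independent set. A *hub* is a full state with one node $v$ removed. By Step 1, if $v\in S_i$ then only $v$ is free at the hub. If $v$ is a dial node, then all free nodes lie in its dial.

We now list the possible turns of a single dial.

* Turning dial $0$ changes only $d_0$, and so changes $X$ by one.
* Turning dial $1$ by $t$ replaces $(d_0,d_1)$ by $(d_0-t,d_1+t)$. So $t=\pm1$ and $X$ is unchanged.
* Turning dial $j$ by $t$, for $2\le j<k$, replaces $(d_{j-1},d_j)$ by $(d_{j-1}-2t,d_j+t)$ modulo 7. Take $t\in[-2,2]$ to be the integer change in $d_j$. The new digit $d_{j-1}$ differs from the integer $d_{j-1}-2t$ by a multiple of 7 of size at most 6, so the two are equal. Again $X$ is unchanged.
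* Because of $b_i$, dial $k$ can turn only to $z_k=i$. This requires $d_{k-1}=0$.

Call a hub an *exit* if its empty dial is dial $k$ and $d_{k-1}=0$. At every other hub, adding any free node gives a full state of stage $i$.

Let $x_i^{\rm in}$ and $x_i^{\rm out}$ be the full states with digits $(1,2,\dots,2,0)$ and $(1,2,\dots,2,2)$. Their values are $X^{\rm in}=2^{k-1}-1$ and $X^{\rm out}=2^k-1$. Exits arise only from full states of value at most $X^{\rm in}$.

We need one more observation:

$(*)$ From any full state other than $x_i^{\rm out}$, at most $k$ turns raise the value by one without ever lowering it.

To see this, take the least $j$ for which $d_j$ is not maximal, and turn dial $j$ by $+1$. If $j=0$, the value rises. Otherwise $d_{j-1}$ becomes $0$, and we repeat with $j-1$.

**Step 3: one stage.** We claim that
$$\pi(x_i^{\rm out})\gtrsim W\,\pi(x_i^{\rm in}).\tag{6}$$

Define a chain $\tilde P$ on the full states and hubs of stage $i$. It agrees with $P$ on moves between a full state and its hubs, in both directions. All remaining probability is put on self-loops. By $(*)$ it is irreducible.

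We check that $\tilde P$ is reversible. For a full state $x$, put $m(x)=2^{\phi(x)}w(x)$, where
$$\phi(x)=\Big\lfloor\frac{X+2^{k-1}(i+1)}7\Big\rfloor.$$
The only turns that change $\phi$ are the turn of dial $0$ from $6$ to $0$, which raises it by one, and the reverse turn. For a hub $y=x\setminus\{v\}$, (1) gives
$$\frac{m(x)P(x,y)}{P(y,x)}=\frac{2^{\phi(x)}w(y)}{2\beta_y(\{v\})}.\tag{7}$$
The set $F(y)$ is a clique, and it has exactly two nodes if $v$ is in dial $0$. So $\beta_y(\{v\})=2^{-|F(y)|}$, with one exception: when $F(y)=\{(0,6),(0,0)\}$, capture doubles this probability for $v=(0,0)$. Thus (7) does not depend on the full state $x\supset y$. Defining $m(y)$ by (7) gives detailed balance.

Assign to each hub the value of any full state containing it. After multiplying $m$ by a constant,
$$m(\text{full state})\approx2^{X/7},\qquad m(\text{hub})\approx2^{X/7}/W.$$
Every edge at a state of value $X$ has conductance $\approx2^{X/7}/W$. By $(*)$ and (N1), a state $y$ of value $X$ satisfies
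$$R(y,x_i^{\rm out})\lesssim W2^{-X/7}.\tag{8}$$

Couple $P$ with $\tilde P$ until the first *fault*, meaning a step of $P$ that is neither a self-loop nor a move of $\tilde P$. Let $\epsilon(y)$ be the probability of a fault at $y$. At a full state a fault needs two nodes to stop at once, so $\epsilon\lesssim W^{-2}$. At a hub that is not an exit it needs one node to stop, so $\epsilon\lesssim W^{-1}$. Therefore
$$m(y)\epsilon(y)\lesssim\begin{cases}2^{X/7}\,W^{-2}&\text{if $y$ is not an exit,}\\ 2^{X^{\rm in}/7}\,W^{-1}&\text{if $y$ is an exit.}\end{cases}\tag{9}$$

Let $A$ be an absolute integer constant, to be fixed shortly. Apply $(*)$ repeatedly, starting at $x_i^{\rm in}$, to reach a full state $x^\circ$ of value $X^{\rm in}+n^A$. This takes at most $kn^A$ turns, so (4) gives
$$\pi(x^\circ)\gtrsim\pi(x_i^{\rm in}).\tag{10}$$

Run $\tilde P$ from $x^\circ$ until it returns to $x^\circ$ or hits $x_i^{\rm out}$. By (N1) and (8), it hits $x_i^{\rm out}$ with probability $\gtrsim1/W$. We bound the mean number of faults in this run.

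* The first step contributes $\lesssim W^{-2}$.
* The first step leaves $x^\circ$ with probability $\lesssim1/W$. By (N2), (8) and (9), later steps at states other than exits contribute
$$\lesssim W^{-1}\sum_{y\text{ not an exit}}m(y)R(y,x_i^{\rm out})\epsilon(y)\lesssim W^{-2}.$$
* By (N3) and (9), exits contribute $\lesssim2^{-n^A/7}/W$.

The implied constants in these estimates do not depend on $A$. Fix $A$ so large that the three contributions total at most half the hitting probability. Then the true chain $P$ satisfies
$$\Pr\nolimits_{x^\circ}\big(T_{x_i^{\rm out}}<T^+_{x^\circ}\big)\gtrsim1/W.\tag{11}$$

An excursion of $P$ from $x_i^{\rm out}$ can visit $x^\circ$ only if the coupled excursion of $\tilde P$ does so or a fault occurs. By (N3) and (9),
$$\Pr\nolimits_{x_i^{\rm out}}\big(T_{x^\circ}<T^+_{x_i^{\rm out}}\big)\le\frac{m(x^\circ)+\sum_ym(y)\epsilon(y)}{m(x_i^{\rm out})}\lesssim2^{-2^{k-1}/7}+W^{-2}\lesssim W^{-2}.\tag{12}$$
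The last step uses $H=2^{k-7}$.

Every finite irreducible chain, reversible or not, satisfies $\pi(x)\Pr_x(T_y<T_x^+)=\pi(y)\Pr_y(T_x<T_y^+)$. So (10), (11) and (12) imply (6).

**Step 4: all stages.** Let $i<N$ and start at $x_i^{\rm out}$. Replace $S_i$ by $S_i'$, then replace $S_i'$ by $S_{i+1}$, and finally turn dial $k$ from $i+1$ to $i+2$. The last move changes $d_{k-1}$ from $2$ to $0$, so we arrive at $x_{i+1}^{\rm in}$.

All sets on the way are maximal. The three moves remove two nodes, one node and one node, respectively. By (4) and (6),
$$\pi(x_{i+1}^{\rm in})\gtrsim W^{-1}\pi(x_i^{\rm out})\gtrsim\pi(x_i^{\rm in}).$$
There are $N\le n$ stages, so $\pi(x_1^{\rm in})\lesssim\pi(x_N^{\rm in})$.

The set $x_1^{\rm in}$ contains every data node of the copy. So $|x\setminus x_1^{\rm in}|\le s$ for every independent $x$ in the copy. Also $|x_N^{\rm in}|\le s$. Applying (3) twice gives
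$$\pi(x)\lesssim W^s\pi(x_1^{\rm in})\lesssim W^s\pi(x_N^{\rm in})\lesssim W^{2s}\pi(\emptyset).\qquad∎$$

## 4. Relation to algorithm

We now let the weights follow the queues. Write $\bar\sigma_v(q)$ for $\mathbb E_\pi[\sigma_v]$ at the weights determined by the queue vector $q$. The next lemma holds for every graph and every set of capture edges.

**Lemma 7.** *Let $Q(0)=q$ with $h=f(q_{\max})\ge4$. For every initial schedule, every node $v$ and every integer $B\ge1$,*
$$\Big|\frac1B\sum_{\tau=0}^{B-1}\mathbb E[\sigma_v(\tau)]-\bar\sigma_v(q)\Big|\le\frac{(2e^h)^n}B+nB^2\exp\big(-e^{\sqrt h}\big).$$

*Proof.* By (2), the chain with frozen weights jumps to $\emptyset$ from any state with probability at least $(2e^h)^{-n}$. Its total variation distance from $\pi$ after $t$ steps is therefore at most $(1-(2e^h)^{-n})^t$. Summing over $t$ gives the first term.

Put $\delta=\exp(-e^{\sqrt h})$. We may assume $B\le1/\delta$, since otherwise the bound is trivial. Note that $1/\delta\le q_{\max}/2$, and that $f'\le\delta$ wherever $f\ge\sqrt h$. Hence, during $B$ slots, $f(Q_{\max})$ and its square root change by at most $B\delta$.

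The function $\max\{f(\cdot),\sqrt h\}$ is $\delta$-Lipschitz. So each $\log W_u$ changes by at most $2B\delta$, and each stopping probability by at most $B\delta$. The true and frozen schedules can thus be coupled to agree for $B$ slots, except with probability $nB^2\delta$. ∎

### 4.1. Proof of Theorem 1

Take $L=\lceil6/\rho\rceil$ and $k=\lfloor n/(1360(L+1))\rfloor$, so that $k=\Theta(\rho n)$. The graph of Section 3.2 has between $n/2$ and $n$ nodes. From now on $n$ denotes its exact size. If $C$ is large enough, then $k\ge C_0\log n$.

**The arrival rates.** Let $p_c=(1-1/L)/L$ for data columns and $p_c=1/(L(\ell-L))$ for the others. Then $\sum_cp_c=1$. Put
$$\eta=\frac1{1+W},\qquad\lambda_v=(1-\eta)p_c\quad(v\in V_c).$$
These rates lie in $[n^{-2},1/2]$.

The data nodes of each copy form an independent set. Serve each of these five sets for a fraction $1/L$ of the time, and each non-data column $V_c$ for a fraction $p_c$. This shows that $\lambda\in(6/L)\Lambda\subset\rho\Lambda$.

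**A region with inward drift.** Set $\kappa=W^{-3}$ and
$$K_+=e^{nW},\quad K_1=e^{W/4},\quad K_2=\exp\big(We^{-n^2}\big),\quad K_3=\exp\big(We^{-2n^2}\big),\quad K_4=\exp\big(We^{-n^4}\big).$$
A *transversal* $J$ is a set with one node from each column. Write $q(J)=\sum_{v\in J}q_v$. Let $\mathcal R$ be the set of queue vectors such that
$$K_3\le q(J)\le K_+,\qquad(1-\kappa)q_u-q_v\le\frac{K_+}{8\ell},\qquad q_v\ge K_4$$
for all transversals $J$ and all distinct $u,v$ in a common column.

On $\mathcal R$ we have $W_v=\log(q_v+e)$, and
$$We^{-n^4}\le W_v\le W_+:=\log(K_++e)\le nW+1.$$
So Lemma 5 applies. For $v\in V_c$ put
$$\eta_v=\frac1{1+W_v},\qquad\Delta_v=\lambda_v-\theta_c(1-\eta_v).$$
If $J=\{v_1,\dots,v_\ell\}$ with $v_c\in V_c$, then
$$\Delta(J):=\sum_{v\in J}\Delta_v=\sum_c\theta_c\eta_{v_c}-\eta.\tag{13}$$

**Proposition 8.** *Let $q\in\mathcal R$.*

*(a) If $q(J)\ge K_+/2$, then $\Delta(J)\le-W^{-4}$.*

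*(b) If $u,v$ share a column and $(1-\kappa)q_u-q_v\ge K_+/(16\ell)$, then $(1-\kappa)\Delta_u-\Delta_v\le-W^{-4}$.*

*(c) If $q(J)\le2K_1$, then $\Delta(J)\ge W^{-4}$.*

*(d) Let $i\in\{1,3\}$. If $q(J)\ge K_i$ for every $J$, and $q_v\le2K_{i+1}$, then $\Delta_v\ge W^{-4}$.*

*Proof.* (a) Some $u\in J$ has $q_u\ge K_+/(2\ell)$. By the definition of $\mathcal R$, all queues in its column are at least $K_+/(4\ell)$. Their weights are at least $W_+-\log(4\ell)$, so this column has $Z\ge\frac12(1+W_+)^{5s}$. Hence $\theta_c\eta_v\le2/(1+W_+)$ for every $c$ and every $v\in V_c$. By (13),
$$\Delta(J)\le\frac{2\ell}{nW}-\eta\le-\frac\eta2.$$

(b) We have $W_u-W_v\ge(q_u-q_v)/(q_u+e)\ge1/(32\ell)$. So $\eta_v-\eta_u\ge1/(32\ell(1+W_+)^2)\ge\kappa$. Since $\lambda_u=\lambda_v$,
$$(1-\kappa)\Delta_u-\Delta_v=-\kappa\lambda_u+\theta_c\big(\eta_u-\eta_v+\kappa(1-\eta_u)\big)\le-\kappa\lambda_u\le-W^{-4}.$$

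(c) Every $v\in J$ has $W_v\le W/2$, so $\eta_v\ge3\eta/2$. By (13), $\Delta(J)\ge\eta/2$.

(d) Consider the transversal formed by a smallest queue of each column. It shows that some column has all queues at least $K_i/\ell$, and so all weights at least $\frac12\log K_i$. On the other hand, $1+W_v\le2\log K_{i+1}$. The column $V_c$ containing $v$ therefore has
$$\theta_c\le\frac{2\log K_{i+1}}{nW}\Big(\frac{4nW}{\log K_i}\Big)^n.$$
This is at most $e^{-n^2}(16n)^n$ for $i=1$, and at most $e^{-n^4}(4ne^{2n^2})^n$ for $i=3$. Both are below $n^{-3}$. So $\Delta_v\ge n^{-2}-n^{-3}$. ∎

**Staying in the region.** Put $t_0=\lceil2K_3\rceil$ and $t_*=\lceil\exp(K_2^{1/3})\rceil$. We claim that, whatever the initial schedule,
$$Q(0)=t_0\mathbf 1\quad\Longrightarrow\quad\Pr\big(Q_{\max}(\tau)>K_4\text{ for all }0\le\tau\le t_*\big)\ge\tfrac12.\tag{14}$$

Observe the chain every $B=\lceil W^{3n}\rceil$ slots. On $\mathcal R$ we have $H/2\le f(q_{\max})\le3H/2$. All queues also exceed $B$, so no service is wasted before the next observation. By Lemmas 5 and 7, the conditional mean change of $Q_v$ over these $B$ slots is within $2BW^{-10}$ of $B\Delta_v$.

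Let $j_1=\lceil2K_1\rceil$. Define $\mathcal R_j$ from $\mathcal R$ by adding the constraints $q(J)\ge K_1$ for all $J$ if $j\ge j_1$, and the constraints $q_v\ge K_2$ for all $v$ if $j\ge2j_1$. Let $\zeta$ be the first $j$ with $Q(jB)\notin\mathcal R_j$.

Let $Y_j$ be any function in the following table, evaluated at $q=Q(jB)$.

| $Y$ | $j_0$ | $y_0$ | $z$ |
|---|---|---|---|
| $q(J)-K_+/2$ | $0$ | $0$ | $K_+/2$ |
| $(1-\kappa)q_u-q_v-K_+/(16\ell)$ | $0$ | $0$ | $K_+/(16\ell)$ |
| $2K_3-q(J)$ | $0$ | $0$ | $K_3$ |
| $2K_4-q_v$ | $0$ | $0$ | $K_4$ |
| $2K_1-q(J)$ | $0$ | $j_1$ | $K_1$ |
| $2K_2-q_v$ | $j_1$ | $j_1$ | $K_2$ |

The set $\mathcal R_j$ is defined by the inequalities $Y\le z$ from the rows with $j_0+y_0\le j$. In each row, $Y_{j_0}\le y_0$ and $|Y_{j+1}-Y_j|\le nB$. By Proposition 8, if $j_0\le j<\zeta$ and $Y_j\ge0$, the conditional mean of $Y_{j+1}-Y_j$ is at most $-\gamma B$, where $\gamma=W^{-5}$.

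Put $\vartheta=\gamma/(2n^2B)$ and $\alpha=\gamma^2/(4n^2)$. Use $e^t\le1+t+t^2$ for $|t|\le1$, and treat the cases $Y_j\ge0$ and $Y_j<0$ separately. For $j\ge j_0$ this gives
$$\mathbb E\big[e^{\vartheta Y_{j+1}};\ \zeta\ge j+1\big]\le(1-\alpha)\,\mathbb E\big[e^{\vartheta Y_j};\ \zeta\ge j\big]+e.$$
Since $\vartheta\le\alpha$, iteration gives $\mathbb E[e^{\vartheta Y_j};\zeta\ge j]\le4/\alpha$ for $j\ge j_0+y_0$. Now $\vartheta\ge W^{-4n}$, whereas $z\ge K_4\ge e^{\sqrt W}$. By Markov's inequality,
$$\Pr(Y_j>z,\ \zeta\ge j)\le e^{-\sqrt z}\qquad(j\ge j_0+y_0).$$

The table describes at most $2^{n+2}$ functions. For $j\ge2j_1$, the third and fourth rows are implied by the last two. Therefore
$$\Pr(\zeta\le t_*)\le2^{n+2}\Big(2j_1e^{-\sqrt{K_4}}+t_*e^{-\sqrt{K_2}}\Big)\le\tfrac12,$$
where we used $\log j_1\le W$. If $\zeta>t_*$, then $Q_{\max}\ge K_3/\ell-B>K_4$ at all times up to $t_*$. This proves (14).

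**The steady state.** Suppose $Q(0)=q$ with $q_{\max}\le K_4$. Then $Q(t_0)=t_0\mathbf 1$ if nobody transmits during the next $t_0$ slots and each queue $v$ has arrivals in exactly the first $t_0-q_v$ of them. Each slot goes as prescribed with conditional probability at least $(2Wn^2)^{-n}$. So this event has probability at least $e^{-K_3^2}$.

Now start the chain in steady state, which exists by Theorem 2. Let $\mathcal E_t$ be the event that $Q_{\max}(t)\le K_4$ and that $Q_{\max}>K_4$ throughout $[t+t_0,\ t+t_0+t_*]$. By (14),
$$\Pr(\mathcal E_t)\ge\tfrac12e^{-K_3^2}\Pr(Q_{\max}\le K_4).$$
The events $\mathcal E_t$, for multiples $t$ of $t_0$ in $[0,t_*]$, are disjoint. Since $\log K_2=e^{n^2}\log K_3$, we obtain
$$\Pr(Q_{\max}\le K_4)\le\frac{2t_0e^{K_3^2}}{t_*}\le e^{-2n}.$$
Finally, $K_4=\exp\exp(H-n^4)\ge\exp\exp(2^{k-8})$ and $k=\Theta(\rho n)$. This completes the proof of Theorem 1. ∎

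### 4.2. Proof of Theorem 2

Let $D$ be as in Lemma 3. Put $h_*=C_1(D/\varepsilon+n^2/\varepsilon^2)$, where $C_1$ is a large absolute constant, and
$$\Phi(q)=\sum_v\int_0^{q_v}f(x)\,dx.$$
Divide time into periods. A period that starts at $q$, with $h=f(q_{\max})$, lasts $B=\lceil e^{3nh}\rceil$ slots if $h\ge h_*$, and one slot otherwise. Let $q'$ be the queue vector at its end.

Suppose $h\ge h_*$. Then $h$ is large and $n\le\sqrt h$. So the error in Lemma 7 is at most $1/(nh)$, and $f(B)\le\sqrt h$. Concavity gives $|f(x)-f(y)|\le f(|x-y|)$, and service can be wasted only at queues with $q_v<B$. Hence
$$\frac{\mathbb E[\Phi(q')]-\Phi(q)}B\le\sum_vf(q_v)\big(\lambda_v-\bar\sigma_v(q)\big)+1+2nf(B).$$
We have $0\le\log W_v-f(q_v)\le\sqrt h$ and $\max_x\log w(x)\ge h$. By Lemma 3 and $\lambda\in(1-\varepsilon)\Lambda$, the right side is at most
$$-\varepsilon h+D+3n\sqrt h+1\le-1.$$

Also $|\Phi(q')-\Phi(q)|\le nB(h+1)$, while $\Phi(q)\ge q_{\max}+B\ge n^2B(h+1)^2$. It follows that
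$$\mathbb E[\Phi(q')^2]-\Phi(q)^2\le-B\Phi(q)\le-\mathbb E\sum_{\tau\text{ in the period}}Q_{\max}(\tau).$$

If $h<h_*$, then $\Phi(q')^2+q_{\max}\le K^3$, where $K=\exp\exp h_*$. Summing over the periods that begin before time $t$ gives
$$\mathbb E\sum_{\tau<t}Q_{\max}(\tau)\le\Phi(Q(0))^2+K^3t.$$
An irreducible chain that is not positive recurrent spends a vanishing fraction of its time in each finite set, which would contradict this bound. So the chain is positive recurrent, and $\bar Q\le K^3$ by Fatou's lemma. The two values of $D$ give (a) and (b).

For (c), let $o$ be the center of the star and work in steady state. The center starts a successful transmission in a given slot with probability at most $2^{-n}$. Starts and stops occur at equal rates, so
$$\Pr\big(\sigma_o(\tau)=1,\ W_o(\tau+1)\le e^{n/2}\big)\le2e^{n/2}2^{-n}=o(1).\tag{15}$$

Take $B=\lceil e^{n^4}\rceil$. The average of $\sigma_o$ over $B$ slots has mean at least $\lambda_o=\rho/2$. Split this mean according to $h=f(Q_{\max}(0))$.

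* If $h<n/3$, then $W_o\le e^{n/2}$ up to time $B$. By (15), this case contributes $o(1)$.
* If $n/3\le h\le(n-1)^2$, the error in Lemma 7 is $o(1)$. Comparing $\mu(\{o\})$ with the $\mu$-weight of the set of all leaves gives $\bar\sigma_o\le2^{2-n}e^{h-(n-1)\sqrt h}\le2^{2-n}$. This case also contributes $o(1)$.

Therefore $\Pr(h>(n-1)^2)\ge\rho/2-o(1)$, and (c) follows. ∎

## References

[1] V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statistics & Probability Letters*, 8(2):189–192, 1989.

[2] C. H. Bennett. The thermodynamics of computation—a review. *International Journal of Theoretical Physics*, 21:905–940, 1982.

[3] N. Bouman, S. C. Borst, and J. S. H. van Leeuwaarden. Delay performance and mixing times in random-access networks. arXiv:1305.3774, 2013.

[4] N. Bousquet, B. Durain, T. Pierron, and S. Thomassé. Extremal independent set reconfiguration. arXiv:2301.02020, 2023.

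[5] J. Ghaderi, S. Borst, and P. Whiting. Queue-based random-access algorithms: fluid limits and stability issues. arXiv:1302.5945, 2013.

[6] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14:502–525, 1982.

[7] L. Jiang and J. Walrand. Approaching throughput-optimality in distributed CSMA scheduling algorithms with collisions. arXiv:1011.3594, 2010.

[8] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[9] J. Ni, B. Tan, and R. Srikant. Q-CSMA: queue-length based CSMA/CA algorithms for achieving maximum throughput and low delay in wireless networks. arXiv:0901.2333, 2009.

[10] J. A. Owen and J. M. Horowitz. Size limits sensitivity in all kinetic schemes. arXiv:2112.07777, 2021.

[11] S. Rajagopalan, D. Shah, and J. Shin. Network adiabatic theorem: an efficient randomized protocol for contention resolution. In *ACM SIGMETRICS/Performance*, pages 133–144, 2009.

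[12] D. Shah and J. Shin. Randomized scheduling algorithm for queueing networks. *Annals of Applied Probability*, 22(1):128–171, 2012.

[13] D. Shah and J. Shin. Efficient queue-based CSMA with collisions. arXiv:1003.2749, 2010.

[14] D. Shah, J. Shin, and P. Tetali. Efficient distributed medium access. arXiv:1104.2380, 2011.

[15] D. Shah, D. N. C. Tse, and J. N. Tsitsiklis. Hardness of low delay network scheduling. *IEEE Transactions on Information Theory*, 57(12):7810–7817, 2011.
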